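# ON THE COMPLEXITY OF THE CATERER PROBLEM WITH RANDOM DEMANDS

Claude

*Autonomous unpublished manuscript*

## Introduction

The caterer of Jacobs [1] divides his soiled napkins between a slow, cheap laundry and a fast, expensive one, so as to meet known daily demands. Gaddum, Hoffman and Sokolowsky [2] solved that problem by a short algorithm, valid however much the two laundry times differ. We ask whether an efficient exact algorithm is still possible when the demands are random.

We take the stationary case: independent and identically distributed demands, constant linear prices, discounting, immediate fast service, and an ample supply of soiled napkins. This is the lost-sales inventory model of Karlin and Scarf [3]. We shall prove that, when the lead time is part of the input, deciding whether an order is exactly optimal is EXPTIME-complete. Consequently there is no polynomial algorithm, and this conclusion needs no hypothesis such as P ≠ NP.

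The difficulty of the model has long been attributed to its state space, which grows exponentially with the lead time. Morton [4] obtained bounds on the optimal policy, and Zipkin [5] showed that the value function has a strong convexity property. There is a 2-approximation [6], and constant orders are asymptotically optimal for long lead times [7].

The closest hardness result known to us is that of Halman et al. [8]. They prove #P-hardness for a finite-horizon inventory problem whose demand distribution changes from period to period. Papadimitriou and Tsitsiklis [9] proved EXPTIME-completeness for the control of queueing networks, where the routing of many customer classes can describe a computation. Here there is one product, the problem is convex, and all days are alike.

The problem is as follows. Let $L\ge1$, and let $D_1,D_2,\dots$ be independent copies of a random variable with finitely many non-negative integer values. On day $t$, knowing $D_1,\dots,D_{t-1}$, the caterer orders an integer quantity $q_t\ge0$ from the slow laundry, and the order $q_{t-L}$ arrives. The numbers $q_{1-L},\dots,q_0$ are given, the first including any stock on hand. With $J_0=0$, the stock left and the shortage on day $t$ are

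$$J_t=(J_{t-1}+q_{t-L}-D_t)^+,\qquad R_t=(D_t-J_{t-1}-q_{t-L})^+ .$$

The shortage is supplied by the fast laundry, or, in the inventory reading, is lost. Given prices $c,h\ge0$ and $p>0$ with $c+h>0$, a policy is optimal if it minimizes

$$E\sum_{t\ge1}\gamma^t\,(cq_t+hJ_t+pR_t). \tag{1}$$

An instance lists the $L$ initial orders, the prices, and the demand values with their probabilities. All are integers or rationals written in binary.

**Theorem.** *Fix any rational $\gamma$ with $0<\gamma<1$. Deciding whether a given integer is an optimal first order for (1) is EXPTIME-complete under polynomial-time many-one reductions. This remains true if $c=0$, and also if $h=0$ and $c<p$. In the hard instances the optimal first order is unique, and is known beforehand to be one of two consecutive integers.*

The theorem concerns exact optimality under discounting. Our instances have exponentially large demands, and the costs of the two candidate orders may differ by a doubly exponentially small amount. Nothing is claimed about approximation or about long-run average cost.

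The proof starts from the feature on which [2] rests, that the stock is governed by sums over consecutive days. Rare demands make these sums tie, and each tie couples two orders at a chosen time lag. Discounting lets earlier orders dominate later ones, so the optimal orders run a Boolean network forward in time. One order in each cycle is left exactly balanced, and these orders pass the value of a game backward to the first day.

## 2. The problem in cumulative form

Put $d_u=D_{u+L}$, the demand on the day when $q_u$ arrives. Let $\mathcal F_u$ denote the information available when $q_u$ is chosen, namely the $d_s$ with $s\le u-L-1$. Choose $x_{-L}$ arbitrarily and let $x_u=x_{u-1}+q_u$. Let $A_{-L}=x_{-L}$ and

$$A_u=\min(A_{u-1}+d_u,\;x_u)=\min_{-L\le s\le u}\,(x_s+d_{s+1}+\dots+d_u). \tag{2}$$

Then $J_{u+L}=x_u-A_u$ and $R_{u+L}=d_u-A_u+A_{u-1}$; this representation is standard [7]. Summing by parts, we find that minimizing (1) is the same as maximizing

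$$E\sum_{u\ge1}\gamma^u(A_u-\kappa x_u),\qquad \kappa=\frac{h+c(1-\gamma)\gamma^{-L}}{h+p(1-\gamma)} . \tag{3}$$

Any rational $\kappa\in(0,1)$ is obtained by taking $p=1$, $c=0$, $h=\kappa(1-\gamma)/(1-\kappa)$. It is also obtained by taking $p=1$, $h=0$, $c=\kappa\gamma^L$. So we need only prescribe $\kappa$.

**Lemma 1.** *Let $H$ be the largest demand. Optimal policies exist and never order more than $(L+1)H$. The decision problem is in EXPTIME.*

*Proof.* Given a policy $x$, put $x'_0=x_0$ and

$$x'_u=\min\{x_u,\ \max(x'_{u-1},\,A_{u-L-1}+(L+1)H)\}.$$

This is a policy. If $x'_u<x_u$, then $x'_u\ge A_{u-1}+d_u$, so every $A_u$ is unchanged. Hence (3) strictly increases unless $x'=x$ almost surely.

We may therefore forbid any positive order which raises the stock plus the outstanding orders above $(L+1)H$. What remains is a finite discounted Markov decision problem, with exponentially many states and actions. Its linear program can be solved exactly in exponential time, and gives all optimal first orders. ∎

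## 3. A game that is hard to evaluate

A *network* consists of one input node and $g$ gates. At time $k$ the input node holds a letter $e_k\in\{+,-\}$, regarded as a bit, with $e_0=-$. The value of a gate at time $k+1$ is the AND or OR of two other nodes at time $k$, or the copy or negation of one other node. The gates have prescribed values at time $0$. Two gates are distinguished, and the *output* $o_k\in\{-1,0,1\}$ is the first minus the second.

Given $N$, define a function on words of length at most $N$ by

$$v(e_1\dots e_N)=o_N,\qquad v(e)=\max(v(e+),0)+\min(v(e-),0). \tag{4}$$

**Lemma 2.** *For each language in EXPTIME one can compute from a string, in polynomial time, a network, its initial values, and an integer $N\ge1$ in binary, such that:*

*(a) $o_k=0$ for all $k\ne N$, whatever the letters;*

*(b) $v(\emptyset)=1$ if the string is in the language, and $v(\emptyset)=-1$ otherwise.*

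*The network and $N$ depend only on the length of the string.*

*Proof.* For bits write $a\ominus b=\max(a-b,0)$. We have $a=a\ominus0$, $\neg a=1\ominus a$, and $a\wedge b=a\ominus(1\ominus b)$. So every Boolean function is computed by a complete binary tree of $\ominus$'s, of any sufficiently large depth, with variables and constants at the leaves.

Take a one-tape machine deciding the language in exponential time. Each bit describing a tape cell at one step is a fixed function of the bits describing three cells at the preceding step. Substitute trees of a common depth for these functions. We obtain complete $\ominus$-trees, of equal depth, for the answer $F$ and for $1-F$.

An automaton with polynomially many bits can walk down these trees. It remembers the string, the step, the cell, and its place in the current small tree, or else the constant it has reached and the remaining depth. At a leaf it can compute the leaf's value.

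Let the first letter send it to $F$ if the letter is $+$, and to $1-F$ otherwise. Thereafter it moves to the left operand if the new letter repeats the preceding one, and to the right operand otherwise. At a leaf of value $a$ reached by the letter $\pm$, it outputs $\pm a$. At all other times it outputs $0$.

A node of value $a$ reached by $+$ has $\max(v,0)=a$, and one reached by $-$ has $\min(v,0)=-a$. This follows by induction from the leaves: by (4), $v$ is the left operand minus the right in the first case, and the right minus the left in the second. Hence $v(\emptyset)=F-(1-F)$.

To obtain a network, arrange the transition circuit of the automaton in $K\ge2$ layers, and feed the last layer to the first. Then $K$ copies of the automaton circulate, each reading every $K$-th letter. Mark the copy which first reads $e_1$ by an extra bit, and let only that copy produce output. An ignored letter has $v(e+)=v(e-)$, and then (4) passes this value on unchanged. ∎

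Fix such a network for the rest of the paper.

## 4. The network as a set of time lags

Introduce $n=2g+7$ *slots*: one *wire*, four *clocks*, two *readers*, and two *data slots* for each gate. Number them so that slot $1$ is the wire and slot $n$ is a clock.

A configuration of the network is *displayed* by giving the clocks the value $1$, and giving the two slots of each node the values $(1,0)$ or $(0,1)$ according to the node's value. The slots of the input node are the readers. Their values are called $\rho^-$ and $\rho^+$, with $\rho^\pm=1$ for the letter $\pm$. By De Morgan's laws, the next value of each data slot is the AND of two slots, or the OR of one or two slots, belonging to other nodes. This is the double-rail device of [10].

Let $B=10g+24$ and $\theta=3B+1$. Join the slots by weighted arcs as follows.

(i) Every slot except the wire receives arcs from three clocks other than itself. Two have weight $B$. The third has weight $B+2$ for a clock or reader, $B-6$ for an OR slot, and $B-16$ for an AND slot. A data slot also receives weight $10$ from each operand.

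(ii) The wire receives weights $B,B,10,10$ from the clocks, $4$ from $\rho^-$, and $2$ from $\rho^+$. It receives $11$ from the slot meaning "the first output gate is true", $11$ from the slot meaning "the second output gate is false", and $10$ from every other data slot.

No arc leaves the wire. Let $W$ be $2$ plus the sum of all arc weights, so that $W\ge12B$.

Put $M=3n^2+1$ and $m_i=i+i^2M+i^3M^2$. A sum of three of the $m_i$ determines the first three power sums of their indices, and hence the indices up to order. The same follows for sums of two. (Such sets are classical; see [11].)

Let $P$ be the least integer $\ge7m_n$ with $16W\gamma^{P-m_n}\le1-\gamma$, and put

$$L=P+m_n,\qquad \ell=P-m_n+m_1 .$$

To the arc from $i$ to $i'$ assign the *lag* $j=P+m_{i'}-m_i$, and let $w_j$ be its weight. Add the lag $P$, with $w_P=2$. These lags are distinct; call their set $\Lambda$. We have

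$$\ell\le j<L\quad(j\in\Lambda),\qquad m_n<\ell,\qquad L+1<2\ell,\qquad \frac{2W\gamma^{\ell}}{1-\gamma}\le\frac18 . \tag{5}$$

Slot $i$ of *round* $k$ is the day $1+(k-1)P+m_i-m_1$. All other days are *idle*. Thus round $0$ lies among the days $1-L,\dots,0$, and day $1$ is the wire of round $1$.

**Lemma 3.** *(a) If $u$ and $u-j$ are both slot days, with $j\in\Lambda$, then they belong to consecutive rounds. Either $j=P$ and the slots are equal, or the slots are the ends of the arc with lag $j$.*

*(b) If $u$ is idle, then $u-j$ is a slot day for at most two $j\in\Lambda$.*

*Proof.* Since $P\ge7m_n$, two sums of at most three $m$'s which are congruent modulo $P$ are equal.

(a) The case $j=P$ is clear. Let $j$ belong to the arc from $i$ to $i'$, and let $u-j$ and $u$ lie in slots $f$ and $f'$. Then $m_f+m_{i'}=m_{f'}+m_i$. Since $i\ne i'$, we get $f=i$ and $f'=i'$.

(b) The day $u-P$ is idle. Suppose the arc from $i$ to $i'$ leads from a day of slot $f$ to $u$. Then $f\ne i$, because $u$ is idle. Any other such triple $(\tilde f,\tilde\imath,\tilde\imath')$ satisfies $m_f+m_{i'}+m_{\tilde\imath}=m_{\tilde f}+m_{\tilde\imath'}+m_i$. Since $i\notin\{f,i'\}$, we get $\tilde\imath=i$, and then $\tilde\imath'\in\{f,i'\}$. ∎

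For a sequence $z$ of $0$'s and $1$'s, put

$$I_u=\sum_{j\in\Lambda}w_jz_{u-j}.$$

Suppose that $z$ vanishes on the idle days before $u$. Lemma 3 and the list of weights give the following facts.

(6) If $u$ is idle, then $I_u\le2(B+2)\le\theta-1$. On every day $I_u\le2\theta-1$.

(7) In a slot other than the wire, $I_u$ is even, so $|I_u-\theta|\ge1$. It depends only on the non-wire slots of the preceding round.

(8) If the preceding round displays a configuration, then $I_u>\theta$ for the clocks and both readers. For a data slot, $I_u>\theta$ exactly when its next value in the network is $1$.

(9) Suppose the preceding round displays a configuration with output $o$, except that its readers are arbitrary. Then for the wire
$$I_u=2z_{u-P}+\theta+o+4\rho^-+2\rho^+-4 .$$

## 5. The demands

Let $\delta>0$ be small. We write $O(\delta^k)$ for a quantity of absolute value at most $2^{CL}\delta^k$, where $C$ depends only on $\gamma$. We take $\delta=2^{-C'L}$, with the integer constant $C'$ so large that each $O(\delta^2)$ below is at most $\delta/8$, and each $O(\delta)$ is as small as required.

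Let $U$ be a large integer, to be fixed in paragraph 6, and put $Q=U+L+2$ and $H=Q^2$. The demand has the following distribution. The last column defines a *size* $|d|$ for later use.

| value $d$ | probability | size |
|---|---|---|
| $0$ | $1/2$ | $0$ |
| $jQ\ \ (j\in\Lambda)$ | $\delta_j=2^jw_j\delta$ | $j$ |
| $(L+1)Q+1$ | $\delta_*$ | $L+1$ |
| $H$ | the remainder | $\infty$ |

Call $(L+1)Q+1$ the *special* demand. Its probability is chosen to make a certain root rational, which will let us balance the wire exactly with rational prices. Put $r_0=\gamma/2$ and

$$r=\gamma\Big(\tfrac12+\sum_j\delta_jr_0^{\,j}+2^L\theta\delta\,r_0^{L+1}\Big),\qquad 
\delta_*=r^{-L-1}\Big(\frac r\gamma-\tfrac12-\sum_j\delta_jr^j\Big).$$

Since $r=r_0+O(\delta)$, we have

$$\delta_*=2^L\theta\delta+O(\delta^2),\qquad r=\gamma\Big(\tfrac12+\sum_j\delta_jr^j+\delta_*r^{L+1}\Big). \tag{10}$$

Write $x_u=Qu+z_u$, so that $q_u=Q+z_u-z_{u-1}$. We prescribe the initial orders by letting the $z_u$ of round $0$ display the initial configuration of the network. The wire of round $0$, and all other $z_u$ with $-L\le u\le0$, are $0$. In particular $q_1=Q+z_1$. A policy is *Boolean* if all $z_u\in\{0,1\}$.

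The next definitions depend only on the demands. Put $a_{-L}=0$ and

$$a_u=\max(0,\ a_{u-1}+1-|d_u|).$$

Call $u$ a *clearing* if $a_u=0$. A clearing is a *tie* if $d_u=jQ$ with $j\in\Lambda$ and $j=a_{u-1}+1$, and no special demand has occurred since the preceding clearing. Other clearings, including $-L$, are *strict*. Define

$$S_u=\begin{cases}\{u\}&\text{at a strict clearing,}\\ S_{u-1}\cup\{u\}&\text{at a tie,}\\ S_{u-1}&\text{otherwise.}\end{cases}$$

A tie comes at least $\ell$ steps after the preceding clearing. So at a tie $u$, every other element of $S_u$ is at most $u-\ell$.

Let $\xi_u=1$ if $u-L-1$ is a clearing, and $\xi_u=0$ otherwise. This is known when $q_u$ is chosen, and $\xi_1=1$.

**Lemma 4.** *There is a rational $\pi=\frac12+O(\delta)$, computable in polynomial time, such that the following hold for $u\ge1$, conditionally on $\mathcal F_u$.*

*(a) If $\xi_u=1$, then $u$ is a strict clearing with probability $\pi$. For each $j\in\Lambda$ it is a tie with $S_u=\{u-j,u\}$ with probability exactly $\delta w_j$. No other tie is possible.*

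*(b) If $\xi_u=0$, these probabilities are $\pi-\delta\theta+O(\delta^2)$ and $\delta w_j+O(\delta^2)$. Other ties have total probability $O(\delta^2)$.*

*Proof of (a).* The process starts afresh at the clearing $u-L-1$. So $\pi$ is a constant, found from $L+1$ steps of a Markov chain with at most $L+2$ states. It is $\frac12+O(\delta)$, since $H$ always clears strictly and $0$ never clears.

Suppose $u$ is a tie with $d_u=jQ$, and let $s$ be the preceding clearing. Then $u-s$ equals $j$ plus the sizes of the demands strictly between $s$ and $u$. Every non-zero size is at least $\ell$, and $u-s\le L+1<2\ell$. Hence those demands vanish, and $s=u-j$.

The index $u-j$ comes $L+1-j<\ell$ steps after a clearing. It is therefore a clearing exactly when $d_{u-j}\ne0$, and is then strict. The probability of the tie is thus $\frac12\cdot2^{-(j-1)}\delta_j=\delta w_j$.

*Proof of (b).* Call a demand rare if it is neither $0$ nor $H$. We compare the cases $\xi_u=0$ and $\xi_u=1$ for the same values of $d_{u-L},\dots,d_u$. If $d_u$ is not rare, the outcome at $u$ is the same. The event that two of these demands are rare has probability $O(\delta^2)$.

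Suppose that only $d_u$ is rare. If one of the others is $H$, the outcome is again the same. If all the others are $0$, then $a_{u-1}+1=L+1+a_{u-L-1}$. In that event no demand $jQ$ clears, and the special demand clears, strictly, just when $\xi_u=1$. The difference is $2^{-L}\delta_*=\delta\theta+O(\delta^2)$. ∎

In particular, the conditional probability of a tie is always at most $2\delta W$.

We complete the instance by putting

$$\lambda=\gamma^P,\qquad \mu=2^{-g-7},\qquad b=\theta+4\lambda\mu,\qquad \kappa=\frac{\pi+\delta b}{1-r}. \tag{11}$$

By (5), $2\lambda\le1$ and $0\le b-\theta\le\frac14$. The number $\kappa$ is rational and equals $1/(2-\gamma)+O(\delta)$, so it lies in $(0,1)$.

## 6. What remains to be proved

Let $C_u$ be the indicator that $u$ is a clearing. For policies with bounded orders define

$$\Psi(z)=E\sum_{u\ge1}\gamma^u\Big(C_u\min_{s\in S_u}z_s-(\pi+\delta b)z_u\Big).$$

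**Lemma 5.** *Let $\varepsilon=2(L+1)H\sum_{u>U}u\gamma^u$. There is a constant $K_0$ such that, for every policy with orders at most $(L+1)H$, the value (3) is at most $K_0+\Psi(z)/(1-r)+\varepsilon$. For a Boolean policy it is also at least $K_0+\Psi(z)/(1-r)-\varepsilon$.*

*Proof.* Let $A^0_u$ be given by (2) for the sequence $x_u=Qu$. For $u\le U$, induction shows that its stock $Qu-A_u^0$ equals $Qa_u-\nu_u$, where $\nu_u$ counts the special demands after the last clearing. Here we use that $\nu_u+1<Q$, and that $H$ exceeds the available stock. The same induction shows that $d_u$ exceeds the available stock at a strict clearing, equals it at a tie, and is smaller otherwise. Hence $S_u$ is the set of indices attaining the minimum in (2) for this sequence. It follows that

$$A_u-A^0_u\le\min_{s\in S_u}z_s\qquad(u\le U).$$

Equality holds for Boolean policies, because the other terms of the minimum defining $A_u^0$ are larger by at least $1$. For $u>U$, both sides have absolute value at most $\max_{s\le u}|z_s|\le u(L+1)H$. This accounts for $\varepsilon$.

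Now group the terms of $E\sum_{u\ge1}\gamma^u\min_{S_u}z$ according to the last clearing $s\le u$. Those with $s\le0$ do not depend on the policy. Demands after $s$ are independent of $C_s\min_{S_s}z$. So the remaining terms add up to $\Theta\,E\sum_{s\ge1}\gamma^sC_s\min_{S_s}z$, where

$$\Theta=\sum_{k\ge0}\gamma^k\Pr(\text{none of the $k$ indices following a clearing is a clearing}).$$

By (11), it suffices to show that $\Theta=1/(1-r)$.

Consider the random walk from $0$ with steps $1-|d|$. The probability in $\Theta$ is the probability that its first $k$ partial sums are positive. By reversing the steps (the duality lemma of [12]), this equals the probability that the walk attains a strict new maximum at time $k$.

The walk rises by at most $1$ at a step. Its strict new maxima therefore occur at the first passage times $T_0=0,T_1,T_2,\dots$ to the levels $0,1,2,\dots$. Thus $\Theta=\sum_{i\ge0}y^i$, where $y=E\gamma^{T_1}$ and $\gamma^\infty=0$. Conditioning on the first step gives

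$$y=\gamma\Big(\tfrac12+\sum_j\delta_jy^j+\delta_*y^{L+1}\Big).$$

The right side is a contraction of $[0,1]$. By (10), $y=r$. ∎

Put

$$G=\gamma\delta(\lambda\mu)^N .$$

The logarithm of $1/G$ is at most a constant times $NL$. For $U\ge L$, $\varepsilon$ is at most $\gamma^U$ times a fixed polynomial in $U$. We take $U=C''NL$, with the integer constant $C''$ so large that $2\varepsilon<G$. The lead time $L$ is polynomially bounded, and every number in the instance has polynomially many digits. So the instance can be written down in polynomial time.

Let $z_1^*=1$ if $v(\emptyset)=1$, and $z_1^*=0$ otherwise. In the next two paragraphs we prove:

(12) *The maximum of $\Psi$ is attained by a Boolean policy. Every policy with bounded orders and $z_1\ne z_1^*$ falls short of it by at least $G$.*

This will finish the proof. By Lemmas 1 and 5, an optimal policy for (1) comes within $2\varepsilon<G$ of the maximum of $\Psi$. Its first order must therefore be $Q+z_1^*$.

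## 7. A maximizing policy runs the network

**Lemma 6.** *Let $\bar z_u=\min(1,\max(0,z_u))$. Then*
$$\Psi(z)\le\Psi(\bar z)-\delta\,E\sum_{u\ge1}\gamma^u|z_u-\bar z_u| .$$

*Proof.* Write $z=\bar z+z'-z''$, where $z'=(z-1)^+$ and $z''=(-z)^+$. On any finite set of indices, $\min z=\min\bar z+\min z'-\max z''$. Hence $\Psi(z)-\Psi(\bar z)$ is the sum of

$$E\sum_{u\ge1}\gamma^u\big(C_u\min_{S_u}z'-(\pi+\delta b)z'_u\big)\quad\text{and}\quad E\sum_{u\ge1}\gamma^u\big((\pi+\delta b)z''_u-C_u\max_{S_u}z''\big).$$

In the first sum, a strict clearing contributes $z'_u$, with conditional probability at most $\pi$. A tie contributes at most $\sum_{s\le u-\ell}z'_s$, with conditional probability at most $2\delta W$. By (5), the first sum is at most $\delta(\frac18-b)E\sum\gamma^uz'_u$.

In the second sum, a clearing has $u\in S_u$, so $\max_{S_u}z''\ge z''_u$. By Lemma 4, a clearing has conditional probability at least $\pi+\delta(W-\theta-\frac18)$. So the second sum is at most $\delta(b+\theta+\frac18-W)E\sum\gamma^uz''_u$. Both coefficients are at most $-\delta$. ∎

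It is now enough to compare the best Boolean policy having $z_1=1$ with the best having $z_1=0$. Both exist by compactness. The next lemma uses decreasing weights to make gates obey their inputs, an idea familiar from [13]. Here the discount factor supplies the weights.

**Lemma 7.** *Let $z$ maximize $\Psi$ among Boolean policies with a given $z_1$. Then $z_u=0$ whenever $u$ is idle or $\xi_u=0$. In a slot other than the wire, with $\xi_u=1$, we have $z_u=1$ exactly when $I_u>\theta$.*

*Proof.* Fix $u\ge2$ and one history of the demands known on day $u$. Compare $z_u=1$ with $z_u=0$ on this history, leaving all other decisions unchanged as functions of the demands. Measure the gain in units of $\delta\gamma^u$ times the probability of the history.

By Lemma 4, the gain in the $u$-th term of $\Psi$ is $I_u-b-\theta(1-\xi_u)$, with error at most $\frac18$. A later term $t$ can change only if $t$ is a tie and $t\ge u+\ell$. By (5), these terms contribute at most $\frac18$ together. The total gain therefore differs by at most $\frac12$ from

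$$I_u-\theta-\theta(1-\xi_u).$$

The lemma follows from (6) and (7), by induction on $u$. ∎

By (7), Lemma 7 determines every $z_u$ outside the wire as a function of the demands alone. This function is the same for both values of $z_1$. Moreover, for any Boolean policy with $z_u\le\xi_u$ for all $u\ge1$, Lemma 4(a) gives the exact formula

$$\Psi(z)=\delta\,E\sum_{u\ge1}\gamma^uz_u(I_u-b). \tag{13}$$

Indeed, if $\xi_u=0$ then $z_u=0$, and the $u$-th term of $\Psi$ vanishes. Thus the error terms of Lemma 4(b) do not enter the comparison that remains.

## 8. Going back along the wire

Let $\omega_k=z_{1+kP}$ be the wire which follows round $k$, so that $\omega_0=z_1$ and $\omega_{-1}=0$. Put $\chi_k=\xi_{1+kP}$, and write $I_{1+kP}=2\omega_{k-1}+Y_k$.

Fix all the other $z_u$ as in Lemma 7. Then $Y_k$ does not depend on the wire. By Lemma 3(a), any lag other than $P$ leads from a wire day to an idle day. So (13) becomes

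$$\text{constant}+\gamma\delta\,E\sum_{k\ge0}\lambda^k\omega_k(2\omega_{k-1}+Y_k-b),\qquad \omega_k\le\chi_k. \tag{14}$$

For $\omega\in\{0,1\}$, let $V_k(\omega)$ be the largest conditional expectation, given $\mathcal F_{1+kP}$, of

$$\omega(Y_k-b)+\sum_{i>k}\lambda^{i-k}\omega_i(2\omega_{i-1}+Y_i-b)$$

when $\omega_k=\omega$. Then, with $\sigma_k=V_k(1)-V_k(0)$,

$$V_k(\omega)=\omega(Y_k-b)+\lambda E\big[V_{k+1}(0)+\chi_{k+1}(\sigma_{k+1}+2\omega)^+\mid\mathcal F_{1+kP}\big].$$

Putting $\varphi(\sigma)=(\sigma+2)^+-\sigma^+$, we obtain

$$\sigma_k=Y_k-b+\lambda E\big[\chi_{k+1}\varphi(\sigma_{k+1})\mid\mathcal F_{1+kP}\big]. \tag{15}$$

Since $0\le\varphi\le2$ and $0\le b-\theta\le2\lambda$, on every history

$$|\sigma_k-(Y_k-\theta)|\le2\lambda\le1. \tag{16}$$

**Lemma 8.** $\sigma_0=(\lambda\mu)^N\,v(\emptyset)$.

Informally, the wire transmits information only while the network runs correctly. A letter $+$ then places the wire at the lower corner of $\varphi$, where only positive amounts pass. A letter $-$ places it at the upper corner, where only negative amounts pass.

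*Proof.* Call a history up to day $1+kP$ *regular*, with word $e_1\dots e_k$, if $\chi_k=1$ and rounds $0,\dots,k$ display the run of the network on these letters. The history at day $1$ is regular. On a regular history put $s_k=\sigma_k$ if $e_k=-$, and $s_k=\sigma_k+2$ if $e_k=+$. By (9), (11), (15) and (16), we have $|s_k|\le2$ and

$$s_k=o_k-4\lambda\mu+\lambda E\big[\chi_{k+1}\varphi(\sigma_{k+1})\mid\mathcal F_{1+kP}\big]. \tag{17}$$

Consider round $k+1$ after a regular history. By (8) and Lemma 7, the four clocks, the two readers and the $g$ correct data slots take their values $\xi_u$. The other data slots are $0$. Say that the round *fails* if one of these clocks or correct data slots has $\xi_u=0$. A failure removes a weight of at least $10$ from (9), so that $Y_{k+1}-\theta\le-7$. By (9) and (16) the possibilities are:

| round $k+1$ | $\sigma_{k+1}$ | $\varphi(\sigma_{k+1})$ |
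|---|---|---|
| failure, or $(\rho^-,\rho^+)=(0,0)$ | $\le-2$ | $0$ |
| no failure, readers $(1,1)$ | $\ge0$ | $2$ |
| no failure, readers $(1,0)$, $\chi_{k+1}=1$ | $s_{k+1}$ | $2+\min(s_{k+1},0)$ |
| no failure, readers $(0,1)$, $\chi_{k+1}=1$ | $s_{k+1}-2$ | $\max(s_{k+1},0)$ |

The last two lines are the regular continuations by the letters $-$ and $+$.

We claim that each of the last three lines, together with $\chi_{k+1}=1$, has conditional probability exactly $\mu$. An index at most $\ell$ steps after a clearing is a clearing just when its own demand is non-zero. Since $\chi_k=1$ and $m_n<\ell$, the $\xi_u$ in the non-wire slots of round $k+1$ are independent fair bits. If the round does not fail, its last slot, which is a clock, has $\xi_u=1$. The next wire comes $\ell$ days later, so $\chi_{k+1}$ is a further fair bit. Each event thus prescribes $g+4+2+1$ fair bits, which proves the claim.

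The two constants $2$ in the table contribute $4\lambda\mu$ to (17), and this cancels the term $-4\lambda\mu$. We are left with

$$s_k=o_k+\lambda\mu\Big(E_+\big[\max(s_{k+1},0)\big]+E_-\big[\min(s_{k+1},0)\big]\Big), \tag{18}$$

where $E_\pm$ averages over the regular continuations by the letter $\pm$.

For $k>N$ the outputs vanish. The supremum of $|s_k|$ over all regular histories with $k>N$ is finite, and by (18) is at most $2\lambda\mu$ times itself. It is therefore $0$, and so $s_N=o_N$. Comparing (18) with (4), and descending from $N$, we find

$$s_k=(\lambda\mu)^{N-k}\,v(e_1\dots e_k).$$

Since $e_0=-$, we have $\sigma_0=s_0$. ∎

By (14) and Lemma 8, the best Boolean value of $\Psi$ with $z_1=1$, minus the best with $z_1=0$, is exactly $G\,v(\emptyset)$. By Lemma 6, no policy does better than its Boolean truncation, and one with $z_1\notin\{0,1\}$ loses at least $\gamma\delta\ge G$. This proves (12).

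The unique optimal first order is therefore $Q+1$ if the given string is in the language, and $Q$ if it is not. With Lemma 1, the theorem follows. ∎

We close with three consequences, each for any fixed rational $\gamma\in(0,1)$.

**Corollary 1.** *There is an $\alpha>0$ such that every deterministic algorithm which finds an optimal first order for (1) takes more than $2^{m^\alpha}$ steps on some instance of length $m$, for infinitely many $m$.*

*Proof.* By the time hierarchy theorem [14], some language in EXPTIME cannot be decided in time $2^k$ on strings of length $k$. Our reduction increases lengths only polynomially. ∎

**Corollary 2.** *Suppose that for every choice of lead time, prices and demand distribution, an optimal order can be computed from the initial orders by a Boolean circuit of size polynomial in the length of the instance. Then every language in EXPTIME has circuits of polynomial size.*

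*Proof.* By Lemma 2, the lead time, prices and distribution in our reduction depend only on the length of the string. The string itself enters only through the initial orders. ∎

The last corollary uses a known correspondence between lost sales and two suppliers [15].

**Corollary 3.** *Consider the discounted dual-sourcing problem, with independent and identically distributed demands, linear costs, backlogging, and an express supplier who delivers at once, before the day's demand is seen. If the regular lead time is part of the input, deciding whether a regular order is optimal is EXPTIME-hard.*

*Proof.* Take our instance with $h=0$. Give the regular supplier price $c$ and lead time $L+1$, and the express supplier price $p/\gamma$. Charge $3p/\gamma$ per unit of backlog per day. Start with stock $H$, and let $q_{1-L},\dots,q_0$ arrive on days $2,\dots,L+1$. Optimal policies exist, since the prices are positive.

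If the net stock after express delivery is below $H$, one more express unit is profitable, because $\Pr(D=H)>\frac13$. If it is above $H$ and an express unit was bought, postponing that unit by a day is profitable. So an optimal policy buys express units exactly up to the level $H$.

The excess of stock over $H$ on day $t+1$ is then $J_t$, and that day's express order is $R_t$. The total cost is (1). ∎

## BIBLIOGRAPHY

[1] W. Jacobs, The caterer problem, *Naval Res. Logist. Quart.* 1 (1954).

[2] J. W. Gaddum, A. J. Hoffman and D. Sokolowsky, On the solution of the caterer problem, National Bureau of Standards Report 2971 (1953).

[3] S. Karlin and H. Scarf, Inventory models of the Arrow–Harris–Marschak type with time lag, in *Studies in the Mathematical Theory of Inventory and Production*, Stanford, 1958.

[4] T. E. Morton, Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs, *SIAM Review* 11 (1969).

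[5] P. Zipkin, On the structure of lost-sales inventory models, *Oper. Res.* 56 (2008).

[6] R. Levi, G. Janakiraman and M. Nagarajan, A 2-approximation algorithm for stochastic inventory control models with lost sales, *Math. Oper. Res.* 33 (2008).

[7] D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma and M. S. Squillante, Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times, *Math. Oper. Res.* 41 (2016); arXiv:1211.4063.

[8] N. Halman, D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi, A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand, *Math. Oper. Res.* 34 (2009).

[9] C. H. Papadimitriou and J. N. Tsitsiklis, The complexity of optimal queuing network control, *Math. Oper. Res.* 24 (1999).

[10] L. M. Goldschlager, The monotone and planar circuit value problems are log space complete for P, *SIGACT News* 9 (1977).

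[11] R. C. Bose and S. Chowla, Theorems in the additive theory of numbers, *Comment. Math. Helv.* 37 (1962).

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971, section XII.2.

[13] L. M. Goldschlager, R. A. Shaw and J. Staples, The maximum flow problem is log space complete for P, *Theoret. Comput. Sci.* 21 (1982).

[14] J. Hartmanis and R. E. Stearns, On the computational complexity of algorithms, *Trans. Amer. Math. Soc.* 117 (1965).

[15] A. Sheopuri, G. Janakiraman and S. Seshadri, New policies for the stochastic inventory control problem with two supply sources, *Oper. Res.* 58 (2010).
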